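# Capacity of Threshold Networks with Shared Weights for Random Patterns

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kröner and Moratz bounded the capacity of a threshold network with shared weights by its number of free parameters times the logarithm of its size. For specially chosen inputs the logarithm is necessary. We determine how far it can be lowered for Gaussian inputs with random labels.

Consider a tree-shaped network with $n$ filter nodes of indegree $d\ge\ln n$, with $p$ free filter weights, and with a fixed number $h$ of pooling layers that can compute at most $e^{O(p)}$ functions. We show that, as $n\to\infty$, it stores at most $(\frac{2^h-1}{2}+o(1))\,p\log_2\ln n$ random patterns. For every $h$, a network with one shared filter attains this bound, including its constant. For $h=1$, max pooling attains it. The tree condition cannot be dropped: two filters reading the same patches already store order $d\ln n$ random patterns.

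## 1 Introduction

Time-delay and convolutional networks apply one weight vector to many patches of the input and pool the responses. Their size can therefore grow while their number of parameters stays fixed. It is natural to ask how much storage the additional copies provide.

Kröner and Moratz [8] proved the capacity bound $O(\frac{\beta\hat d}{a}\ln\frac{\hat\alpha\beta}{a})$, for $\hat\alpha\beta\ge2a$. Here the network has $a$ outputs and $\beta$ classes of at most $\hat\alpha$ nodes, each of indegree at most $\hat d$. For one filter of length $d$ pooled over $n$ patches, their count gives $O(d\ln n)$. Sabato and Tishby [13] proved a matching lower bound for max pooling. A logarithmic lower bound is also known for group convolutional ReLU networks [14].

These lower bounds use inputs built for the purpose. For a single node all inputs in general position are equally good [5], but this fails for multilayer networks [10]. Random inputs have mainly been studied for trees with $n$ independent hidden nodes. There Mitchison and Durbin [10] proved a bound of order $\ln n$ patterns per weight, which Stojnic [16] has lowered for a majority output. Replica calculations predict order $\ln n$ for a parity output [2] and order $\sqrt{\ln n}$ for a majority output [11]. Farrell et al. [6] treat pooling when only a linear readout is trained. We know of no earlier sharp result for a trained, shared filter on random patterns.

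We show that, for Gaussian patterns and trees of fixed depth, the factor $\ln n$ can be replaced by a multiple of $\ln\ln n$. This holds under condition (1) below, which makes the filter weights the dominant parameters. We also find the best possible multiple. It is $\frac12,\frac32,\frac72,\dots$ times $\log_2\ln n$ for one, two, three, … pooling layers.

Section 2 fixes the terminology. Section 3 contains the upper bound, the matching lower bounds, and an example with two filters for which the order given by [8] cannot be improved.

## 2 Definitions

A *threshold node* with weight vector $w$ and threshold $s$ outputs $1$ if $w\cdot x>s$, and $0$ otherwise. Nodes with a common weight vector and threshold form a *node class*.

A *tree architecture* has layers $0,\dots,h$ of threshold nodes, where $h\ge1$. Layer $h$ consists of the output node. Every input node and every hidden node has outdegree one.

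Layer $0$ has $n$ *filter nodes* of indegree $d$. A *pattern* thus consists of $n$ disjoint *patches* $x_1,\dots,x_n\in\mathbb R^d$. The filter nodes form $b$ classes with trainable weights and thresholds. We write $i(j)$ for the class of node $j$, and put $p:=bd$.

Layers $1,\dots,h$ are the *pooling layers*. Their weights may be fixed, shared or free. Let $\Psi$ be the set of Boolean functions of the $n$ filter outputs that they are allowed to compute. For the upper bound we assume that, for a constant $A$,

$$d\ge\ln n,\qquad \ln|\Psi|\le Ap. \tag{1}$$

Let $\Delta(S)$ be the number of labelings that an architecture realizes on a list $S$ of $m$ patterns. The capacity $c$ of [8] is the largest $m$ with $\max_S\Delta(S)\ge2^{m-1}$. The *Gaussian capacity* is

$$c_G:=\sup\{m:\ \mathbb E\,\Delta(S)\ge2^{m-1}\},$$

where all entries of $S$ are independent standard Gaussians. Equivalently, $c_G$ is the largest number of such patterns, with independent uniform labels, that can be stored with probability at least $1/2$. This probability is nonincreasing in $m$, and $c_G\le c$.

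For unit vectors $W=(w_1,\dots,w_b)$, let $g(W)\in\mathbb R^n$ have coordinates $w_{i(j)}\cdot x_j$. For a random pattern this is a standard Gaussian vector. The net outputs $F(g(W))$, where

$$F(g)=\psi\big(\mathbf 1[g_1>s_{i(1)}],\dots,\mathbf 1[g_n>s_{i(n)}]\big),\qquad\psi\in\Psi.$$

We call $F$ the *readout*, and we admit thresholds $\pm\infty$. A function computed from $g$ by a tree of this shape is *reduced* if each node is either constant or takes each value with probability at least $n^{-2}$. Constant nodes are absorbed into the thresholds of their parents.

A pair $(g,g')$ is *$\theta$-close* if the pairs $(g_j,g_j')$ are independent, centered and Gaussian, with unit variances and $\mathbb E(g_j-g_j')^2\le\theta^2$. This holds for $g(W),g(W')$ whenever $\|w_i-w_i'\|\le\theta$ for all $i$.

The outputs of a node on $g$ and $g'$ are denoted by $z$ and $z'$. Their mean is $\mu$ and their variance is $v=\mu(1-\mu)$. We write $\varphi$ and $\bar\Phi$ for the standard Gaussian density and upper tail, and put

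$$L:=\ln n,\qquad \gamma_h:=\frac{2^h-1}{2}.$$

Throughout, $h$, $A$ and $\eta\in(0,\frac12)$ are fixed and $n\to\infty$. The letter $C$ denotes positive constants depending only on these fixed quantities. All estimates are uniform in $d$, $b$ and the tree.

## 3 Upper and lower bounds for the Gaussian capacity

Both bounds depend on the angle $\theta$ through which a filter must turn before the output decorrelates. We show that this angle can be as small as $L^{-\gamma_h+o(1)}$ and no smaller, and that each weight then stores about $\log_2(1/\theta)$ labels.

### 3.1 Tree architectures

A nonconstant filter node of a reduced function has $|s|\le2\sqrt L$. The inequality $\varphi(s)\le(1+|s|)\bar\Phi(|s|)$ therefore gives

$$\varphi(s)\le C\sqrt L\,v. \tag{2}$$

**I)** We begin with the average effect of a perturbation. The proof iterates the random partition argument of Peres [12], keeping track of the bias of each node. See [7] for sharp estimates on a single biased halfspace.

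**Lemma 1.** *If $F$ is reduced and $(g,g')$ is $2L^{-\gamma_h-\eta}$-close, then $\Pr[F(g)\ne F(g')]\le CL^{-\eta/2^h}$.*

*Proof.* Call $\Pr[z\ne z']/(2v)$ the *noise rate* of a nonconstant node. If the rate is $\varepsilon\le1$, then $(z,z')$ has the law obtained by resampling $z$ with probability $\varepsilon$.

Put $\theta=2L^{-\gamma_h-\eta}$. At a filter node, write the correlation of $g_j,g_j'$ as $\cos\omega$, where $0\le\omega\le\pi\theta/2$. The standard formula for bivariate normal probabilities gives

$$\Pr[z\ne z']=\frac1\pi\int_0^\omega e^{-s^2/(1+\cos t)}\,dt\le\frac\omega\pi e^{-s^2/2}.$$

By (2), the rates in layer $0$ are at most $C\theta\sqrt L$.

Now take a node whose children have rates $\varepsilon_j\le\varepsilon\le1$, and put $N=\lfloor1/\varepsilon\rfloor$. The children are independent because the architecture is a tree. Independently assign each child $j$ to one of $N$ groups, with probability $\varepsilon_j$ for each group, and otherwise leave it unassigned.

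Draw two independent copies $z^+,z^-$ of the vector of child outputs. For $\sigma\in\{+1,-1\}^N$, use the copy $z^{\sigma_k}$ on group $k$ and the copy $z^+$ on the unassigned children. Let $G(\sigma)$ be the resulting output of the node. For uniform $\sigma$, the child outputs before and after reversing $\sigma_k$ have exactly their joint law under $(g,g')$.

Given the groups and the copies, $G$ is a threshold function of $\sigma$. It is thus increasing or decreasing in each variable. For a suitably signed sum $T=\sum_k\pm\sigma_k$ and $\nu=\mathbb E_\sigma G$, we get

$$\sum_k\Pr_\sigma[\text{reversing }\sigma_k\text{ changes }G]=2\,\mathbb E_\sigma[GT]\le2\nu\sqrt{2N\ln(1/\nu)}.$$

The inequality follows by optimizing $\lambda$ in $\exp(\lambda\mathbb E[T\mid G=1])\le e^{N\lambda^2/2}/\nu$.

The function $\nu\sqrt{\ln(1/\nu)}$ is concave, $\mathbb E\nu=\mu$, and $N\ge1/(2\varepsilon)$. Hence

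$$\Pr[z\ne z']\le4\mu\sqrt{\varepsilon\ln(1/\mu)}. \tag{3}$$

The same holds with $1-\mu$ in place of $\mu$. Since $F$ is reduced, the node has rate at most $C\sqrt{\varepsilon L}$.

We have $\gamma_h+\frac12=2^{h-1}$. By induction, the rates in layer $i\le h-1$ are therefore at most

$$CL^{\,1-(2^{h-1}+\eta)/2^i}=o(1).$$

In layer $h-1$ this is $CL^{-\eta/2^{h-1}}$. Apply (3) to the output node and use that $\mu\sqrt{\ln(1/\mu)}$ is bounded. $\square$

**II)** Training may select a very unlikely perturbation, so an average bound is not enough. The next lemma shows that, at a smaller angle, most patterns resist even perturbations of probability $1/n$. The split into large and small weights is a familiar device [15], and a related statement about random restrictions appears in [4]. Here the error must be small relative to the variance of each node.

**Lemma 2.** *Put $\theta_1=L^{-16^h-2}$. For every reduced $F$ there is a set $U_F\subset\mathbb R^n$ of Gaussian measure at most $1/L$ such that every $3\theta_1$-close pair satisfies*

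$$\Pr[\,g\notin U_F,\ F(g)\ne F(g')\,]\le Cn^{-3}.$$

*Proof.* Put $\varepsilon_i=L^{-16^{h-i}}$. For each nonconstant node in layer $i$ we construct bits $\underline z\le z\le\overline z$. They depend only on the coordinates of $g$ below that node, and they satisfy

$$\mathbb E(\overline z-\underline z)\le\varepsilon_iv,\qquad \Pr\big[z'\notin[\underline z,\overline z]\big]\le kn^{-4}, \tag{4}$$

where $k\le(h+1)n$ is the number of nodes in its subtree. The lemma follows by taking $U_F=\{\underline z\ne\overline z\}$ at the output, or $U_F=\emptyset$ if $F$ is constant.

At a filter node, put $\kappa=12\theta_1\sqrt L$ and

$$\overline z=\mathbf 1[g_j>s-\kappa],\qquad \underline z=\mathbf 1[g_j>s+\kappa].$$

Then $\Pr[|g_j-g_j'|>\kappa]\le2n^{-8}$. By (2),

$$\mathbb E(\overline z-\underline z)\le2\kappa\varphi(s)e^{\kappa|s|}\le C\theta_1Lv\le\varepsilon_0v.$$

Next let $z=\mathbf 1[\sum_ju_jz_j>\tau]$ be a node in layer $i+1$. After complementing and reordering children and discarding zero weights, we have $u_1\ge u_2\ge\dots>0$. Put $\varepsilon=\varepsilon_i$ and $M=\varepsilon^{-1/2}$.

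If $\sum_jv_j<M$, let $H$ contain all children and put $\kappa=0$. Otherwise let $H$ be the shortest initial segment with $\sum_{j\in H}v_j\ge M$. Scale the node so that the last weight in $H$ is $1$, and put

$$\hat u_j=\min(u_j,1),\qquad \Sigma^2=\sum_j\hat u_j^2v_j\ge M,\qquad \kappa=\frac{12L\Sigma}{\sqrt M}\ge12L.$$

In both cases $\sum_{j\in H}v_j\le M+1$. Define

$$\overline z=\mathbf 1\Big[\sum_{j\in H}u_j\overline z_j+\sum_{j\notin H}u_jz_j+\kappa>\tau\Big],\qquad
\underline z=\mathbf 1\Big[\sum_{j\in H}u_j\underline z_j+\sum_{j\notin H}u_jz_j-\kappa>\tau\Big].$$

*The second inequality in (4).* This is immediate if $\kappa=0$. Otherwise, (4) for the children and $v_j\ge n^{-2}/2$ give $\Pr[z_j\ne z_j']\le2\varepsilon v_j$. The sum

$$Y=\sum_{j\notin H}u_j(z_j'-z_j)$$

has independent centered terms bounded by $1$, and variance at most $2\varepsilon\Sigma^2$. Bernstein's inequality gives

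$$\Pr[|Y|>\kappa]\le2\exp\Big(-\frac{\kappa^2}{4\varepsilon\Sigma^2+\kappa}\Big)\le2n^{-6}.$$

If $|Y|\le\kappa$ and $z_j'\in[\underline z_j,\overline z_j]$ for all $j\in H$, then $z'\in[\underline z,\overline z]$. A union bound proves the claim.

*The first inequality in (4).* We compare $\overline z$ with the output of the same node under slightly biased inputs. Let $z_j^*=\overline z_j$ for $j\in H$, and $z_j^*=z_j$ otherwise. Then

$$\mathbb Ez_j^*=\mu_j+\lambda_j'v_j,\qquad 0\le\lambda_j'\le\varepsilon\,\mathbf 1[j\in H].$$

Independently raise each $z_j^*$ to a bit $\tilde z_j\ge z_j^*$ with

$$\mathbb E(\tilde z_j-z_j^*)=\lambda_j''v_j,\qquad \lambda_j''=2\kappa\hat u_j/\Sigma^2.$$

If $\kappa=0$, take $\lambda_j''=0$. Put $\lambda_j=\lambda_j'+\lambda_j''$. Both $\max_j\lambda_j$ and $(\sum_j\lambda_j^2v_j)^{1/2}$ are at most

$$\lambda:=CL\varepsilon^{1/4}=o(1/L).$$

In particular $\mu_j+\lambda_jv_j\le1$, so the raised bits exist.

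For $\kappa>0$, the sum $\sum_j\hat u_j(\tilde z_j-z_j^*)$ has independent terms in $[0,1]$ and mean $2\kappa$. By Chernoff's bound it is less than $\kappa$ with probability at most $e^{-\kappa/4}\le n^{-3}$. Thus, in both cases,

$$\mathbb E\overline z\le\Pr\Big[\sum_ju_j\tilde z_j>\tau\Big]+n^{-3}. \tag{5}$$

Let $P$ and $\tilde P$ be the laws of $(z_j)$ and $(\tilde z_j)$. Then

$$\ln\frac{d\tilde P}{dP}=\sum_j\ln\big(1+\lambda_j(z_j-\mu_j)\big).$$

Under either law, the terms are independent and bounded by $2\lambda$. The $j$-th term has mean and second moment $O(\lambda_j^2v_j)$. By Bernstein's inequality, the sum has absolute value at most $C\lambda L$ outside a set of probability at most $n^{-3}$ under both laws. Consequently every event $E$ satisfies

$$|\tilde P(E)-P(E)|\le C\lambda L\,P(E)+n^{-3}.$$

Apply this to the rarer of the two outputs of the node, which has probability at most $2v$. With (5) we obtain

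$$\mathbb E\overline z-\mu\le CL^2\varepsilon^{1/4}v+2n^{-3}\le\tfrac12\varepsilon_{i+1}v.$$

The last step uses $\varepsilon^{1/4}=\varepsilon_{i+1}^4$, $\varepsilon_{i+1}\le1/L$ and $v\ge n^{-2}/2$. Lowering the bits instead of raising them gives the same bound for $\mu-\mathbb E\underline z$. $\square$

**Theorem 1.** *For fixed $h$ and $A$, every tree architecture satisfying (1) has*

$$c_G\le(\gamma_h+o(1))\,p\log_2\ln n.$$

*Proof.* Put $m=\lceil(\gamma_h+2\eta)p\log_2L\rceil$, so that $p=o(m)$. We show that $m$ random labeled patterns can be stored with probability $o(1)$.

*Finite sets of readouts and weights.* Given a readout, round its $b$ filter thresholds to Gaussian quantiles at multiples of $n^{-2}$. Then work upwards, replacing a node by its likelier value whenever its other value has probability less than $n^{-2}$. This *rounding* gives a reduced function that differs from the readout on a set of measure at most $C/n$. By (1), the set $\mathcal F$ of roundings satisfies

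$$|\mathcal F|\le(n^2+1)^b|\Psi|\le e^{Cp}.$$

Put $\theta_0=L^{-\gamma_h-\eta}$. For $k=0,1$, let $\mathcal W_k$ be the product of $b$ copies of a $\theta_k$-net of the unit sphere, with $|\mathcal W_k|\le(3/\theta_k)^p$. Then

$$\log_2(|\mathcal W_0||\mathcal F|)\le(\gamma_h+\eta+o(1))\,p\log_2L,\qquad |\mathcal W_1|\le2^{Cm}.$$

Fix $\xi\in(0,\frac16)$ such that $(1-H_2(3\xi))(\gamma_h+2\eta)>\gamma_h+\eta$, where $H_2$ is the binary entropy. Each of the following three statements holds with probability $1-o(1)$.

**(a)** *For all $W^0\in\mathcal W_0$ and $F\in\mathcal F$, the value $F(g(W^0))$ differs from the label on more than $3\xi m$ patterns.*

For one choice, the failure probability is at most $2^{-(1-H_2(3\xi))m}$. A union bound applies by the choice of $\xi$.

**(b)** *Let $F\in\mathcal F$, and let $W^0\in\mathcal W_0$ and $W^1\in\mathcal W_1$ be within $2\theta_0$ in every class. Then fewer than $\xi m$ patterns have $F(g(W^0))\ne F(g(W^1))$ or $g(W^1)\in U_F$.*

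By Lemmas 1 and 2, a pattern has this property with probability $o(1)$. For one choice, the failure probability is thus at most $2^m\,o(1)^{\xi m}$. There are at most $2^{Cm}$ choices.

The third statement uses sample compression [9]. Fix a number $B$ that exceeds the norms of all $mn$ patches with probability at least $1-1/n$. Give $\mathbb R^d\times\mathbb R$ the Euclidean norm

$$\|(u,t)\|_*^2=\|u\|^2+(\theta_1t/B)^2.$$

A *candidate* consists of $W^1\in\mathcal W_1$, a function $\psi\in\Psi$, and, for each class $i$, a set $I_i$ of at most $d$ patch positions in the sample. Let $(u_i,t_i)$ be the orthogonal projection of $(w_i^1,0)$ onto

$$\{(u,t):\ u\cdot x=t\text{ for all patches }x\text{ indexed by }I_i\}.$$

Call the candidate *admissible* if $\|u_i-w_i^1\|\le\sqrt2\,\theta_1$ for all $i$. It then defines a net with weights $u_i/\|u_i\|$, thresholds $t_i/\|u_i\|$ and pooling function $\psi$. These weights are within $3\theta_1$ of $W^1$. Let $F\in\mathcal F$ be the rounding of the readout of this net. A pattern is *fresh* if none of its patches is indexed by any $I_i$.

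**(c)** *For every admissible candidate, fewer than $\xi m$ fresh patterns satisfy both $g(W^1)\notin U_F$ and "the candidate's output differs from $F(g(W^1))$".*

Condition on the patterns that are not fresh. This fixes the candidate's net and $F$, while the fresh patterns remain independent and Gaussian. By Lemma 2 and the rounding error, each has the stated property with probability at most $C/n$. So one candidate fails with probability at most $2^m(C/n)^{\xi m}$.

Each $I_i$ can be chosen in at most $(emn/d)^d\le n^{3d}$ ways, because $m/d\le Cn\log_2L$. There are therefore at most $2^{Cm}n^{3p}$ candidates. Since $p=o(m)$, statement (c) follows. The same conditioning shows that, almost surely, no patch of a fresh pattern lies on a hyperplane $u_i\cdot x=t_i$ of an admissible candidate.

*Conclusion of the proof.* Suppose that all these events hold, that all patch norms are less than $B$, and that some net stores the labels. Without changing any output on the sample, we may assume $\|w_i\|=1$ and $|s_i|\le B$. For $k=0,1$, choose $W^k\in\mathcal W_k$ within $\theta_k$ of its weights.

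For each class $i$, consider the closed polyhedral cone of pairs $(u,t)$ with $u\cdot x\ge t$ on the patches where that class outputs $1$, and $u\cdot x\le t$ on its other patches. The cone contains $(w_i,s_i)$. Its point $(u_i,t_i)$ nearest to $(w_i^1,0)$ is therefore at distance at most $\sqrt2\,\theta_1$ in $\|\cdot\|_*$.

This point is the projection of $(w_i^1,0)$ onto the subspace defined by its tight constraints. Since $u_i\ne0$, at most $d$ of those constraints suffice to define the subspace. We have obtained an admissible candidate that agrees with the labels on all fresh patterns.

At most $p$ patterns are not fresh. By (b) and (c), $F(g(W^0))$ makes at most $p+2\xi m\le3\xi m$ errors, contradicting (a). As $\eta$ is arbitrary, the theorem follows. $\square$

*Remark.* The case $h=1$, $b=n$ includes the tree committee machine with independent weights. Theorem 1 is uniform in $d\ge\ln n$. It therefore rules out the replica prediction of order $\sqrt{\ln n}$ patterns per weight [11] as the asymptotic law for Gaussian patterns.

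### 3.2 Architectures with one shared filter

Let $b=1$ and regard a pattern as an $(n\times d)$-matrix $X$, so that $g(w)=Xw$. From now on all pairs $(g_j,g_j')$ have correlation $\cos\theta$.

**I)** We first turn decorrelation into storage. A plain second moment argument is obstructed by the linear Hermite term of the readout. We remove that term by weighting the solutions, as Achlioptas and Peres [1] did for random satisfiability.

**Lemma 3.** *Let $d\ge2$, let $F=F_n:\mathbb R^n\to\{0,1\}$ be measurable, and let $\theta=\theta_n\to0$. Let $\rho$ be the correlation of $F(g)$ and $F(g')$. Suppose that*

$$\mathbb EF\to\tfrac12,\qquad \rho\ln(1/\theta)\to0,\qquad m\le(1-\eta)(d-1)\log_2(1/\theta).$$

*Then, for any prescribed labels $y_l$ and independent Gaussian patterns $X_l$, with probability $1-o(1)$ there is a unit vector $w$ with $F(X_lw)=y_l$ for all $l\le m$.*

*Proof.* Let $T_t$ be the Gaussian noise operator, which multiplies Hermite components of degree $k$ by $t^k$. Put $q=\cos\theta$. Fix $y\in\{0,1\}$, and let $f=\mathbf 1[F=y]$ and $f_0=f-\mathbb Ef$. Then

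$$\|T_qf_0\|_2^2\le\langle f_0,T_qf_0\rangle\le\rho/4.$$

The degree-one term shows that the vector $a=\mathbb E[f(g)g]$ has norm at most $\sqrt\rho$.

For a unit vector $u$, put $r_u(g)=\max(u\cdot g,0)$. We have $\|r_u\|_2\le1$ and

$$\|r_u-T_qr_u\|_2\le\|r_u(g)-r_u(g')\|_2\le\theta.$$

Hence, for large $n$,

$$\mathbb E[fr_u]=\frac{\mathbb Ef}{\sqrt{2\pi}}+\langle f_0,r_u-T_qr_u\rangle+\langle T_qf_0,r_u\rangle\ge\frac{\mathbb Ef}{\sqrt{2\pi}}-\theta-\sqrt\rho\ge\frac16.$$

The left side is the support function of the convex set $\{\mathbb E[\chi(g)g]:0\le\chi\le f\}$. This set therefore contains the open ball of radius $1/6$. Choose $\chi$ with $\mathbb E[\chi(g)g]=a/(7\sqrt\rho)$, and define

$$\phi_y=\frac{f-7\sqrt\rho\,\chi}{\mathbb E(f-7\sqrt\rho\,\chi)}.$$

This function vanishes where $F\ne y$, and

$$0\le\phi_y\le2+o(1),\qquad \mathbb E\phi_y=1,\qquad \mathbb E[\phi_y(g)g]=0,\qquad \|\phi_y-f/\mathbb Ef\|_\infty\le C\sqrt\rho.$$

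Thus

$$K_y(t):=\langle\phi_y,T_t\phi_y\rangle=1+\sum_{k\ge2}A_kt^k,\qquad A_k\ge0.$$

The triangle inequality for $\|T_{\sqrt q}(\cdot)\|_2$ gives $K_y(q)-1\le C\rho$. It follows that $K_y(t)\le e^{C\rho t^2}$ for $|t|\le q$. For all $t\in[-1,1]$ we have $0\le K_y(t)\le2+o(1)$.

Let

$$Z=\int\prod_{l\le m}\phi_{y_l}(X_lw)\,dw,$$

where $dw$ is the uniform probability measure on the sphere. Then $\mathbb EZ=1$ and $\mathbb EZ^2=\mathbb E\prod_lK_{y_l}(t)$, where $t$ is the inner product of two independent uniform unit vectors.

The even moments of $t$ are at most those of a Gaussian of variance $1/d$. Also $\Pr[|t|>\cos\theta]\le(\sin\theta)^{d-1}$. Therefore

$$\mathbb EZ^2\le(1-2C\rho m/d)^{-1/2}+\theta^{d-1}(2+o(1))^m=1+o(1).$$

Hence $\Pr[Z>0]\ge1/\mathbb EZ^2=1-o(1)$. If $Z>0$, a suitable $w$ exists. $\square$

**II)** To apply the lemma we need three facts about correlations.

First, two bits with the same mean $\mu$ have correlation at most $\Pr[z=z'=1]/\mu$. For $\cos\theta\ge0$, the outputs of a node on $g$ and $g'$ have nonnegative correlation, by the Hermite expansion.

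Second, suppose that independent pairs of bits each have equal marginals and correlation $\rho\ge0$. Then every nonconstant function of these bits has correlation at most $\rho$. This follows by expanding the function in products of standardized bits. So *pooling does not increase correlation*.

Third, standard Gaussians $G,G'$ with correlation $\rho\ge0$ satisfy, for $s\ge0$,

$$\frac{\Pr[G>s,\ G'>s]}{\bar\Phi(s)}\le\frac1{1+\frac13s\sqrt{1-\rho}}. \tag{6}$$

To see this, write $G,G'=U\cos\omega\pm V\sin\omega$, with independent standard Gaussians $U,V$ and $\sin^2\omega=(1-\rho)/2$. The event in (6) forces $U>s+|V|\sin\omega$. Since $\bar\Phi(s+t)\le e^{-st}\bar\Phi(s)$, the ratio is at most $\mathbb Ee^{-x|V|}$ with $x=s\sin\omega$. The density of $|V|$ is at most $1$, so

$$\mathbb Ee^{-x|V|}\le\frac{1-e^{-x}}x\le\frac1{1+x/2}.$$

This proves (6).

**Theorem 2.** *Let one filter of length $d\ge\ln n$ be applied to $n$ disjoint patches, followed by max pooling, that is, the OR of its responses. Then*

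$$c_G=(\tfrac12+o(1))\,d\log_2\ln n.$$

*Proof.* The upper bound is Theorem 1. Choose $s$ with $(1-\bar\Phi(s))^n=\frac12$, so that $s\sim\sqrt{2L}$, and put $\theta=L^{-1/2+\eta}$. By (6), the filter outputs have correlation at most $CL^{-\eta}$. The same bound holds for their OR. Apply Lemma 3 and let $\eta$ tend to zero. $\square$

**III)** The *pyramid* with parameters $d,D,h$ is the tree architecture in which every pooling node has indegree $D$ and each layer is a single node class. It has $n=D^h$ filter nodes. All its weights and thresholds are trainable.

**Theorem 3.** *For fixed $h$, $D\to\infty$ and $d\ge D^2$, the pyramid has*

$$c_G=\Big(\frac{2^h-1}{2}+o(1)\Big)\,d\log_2\ln n.$$

*The same formula holds for all $d\ge\ln n$ if the pooling weights are fixed to $1$ and the pooling thresholds are fixed suitably.*

*Proof.* A threshold node with $D$ binary inputs computes at most $2^{D^2+1}$ functions [5]. So (1) holds in both cases, and Theorem 1 gives the upper bound.

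For the lower bound, put $s=\frac12\sqrt{\ln D}$, so that $\bar\Phi(s)=D^{-1/8+o(1)}$. Give the filter the threshold $s$. Let $\mu_i$ be the probability that a node in layer $i$ outputs $1$. A node in layer $i\ge1$ forms the standardized count

$$\frac{\sum_{j=1}^Dz_j-D\mu_{i-1}}{\sqrt{D\mu_{i-1}(1-\mu_{i-1})}}$$

of its children. It compares this count with $s$ if $i<h$, and with $0$ if $i=h$.

Put $\theta=L^{-\gamma_h+\eta}$. Let $\rho_i$ be the correlation of $z,z'$ in layer $i$, and let $\rho_{-1}=\cos\theta$. Define

$$e_i=1-\frac{2^{h-1}-\eta}{2^i}\qquad(-1\le i\le h-1).$$

Then $e_i=(1+e_{i-1})/2$. Moreover $e_i<0$ for $i\le h-2$, while $e_{h-1}=\eta/2^{h-1}>0$. We prove by induction that

$$\mu_i=\bar\Phi(s)+O(D^{-2/5})\quad(0\le i<h),\qquad 1-\rho_i\ge L^{e_i}/C\quad(-1\le i\le h-2). \tag{7}$$

The claims about $\mu_0$ and $\rho_{-1}$ are immediate.

We use the following form of the Berry–Esseen theorem [3]. Let $Y_1,\dots,Y_D$ be independent, identically distributed centered vectors in dimension one or two, with identity covariance. Then the probability that $D^{-1/2}\sum_jY_j$ lies in a convex set differs from the standard Gaussian measure of that set by at most $C\,\mathbb E\|Y_1\|^3/\sqrt D$.

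For $1\le i<h$, apply this to the pairs of standardized child outputs, transformed to have identity covariance. Before the transformation, their covariance matrix has smallest eigenvalue $1-\rho_{i-1}$. By the induction hypothesis, the error is at most

$$C(1-\rho_{i-1})^{-3/2}(D\mu_{i-1})^{-1/2}\le D^{-7/16+o(1)}\le D^{-2/5}.$$

This proves the claim about $\mu_i$. Together with (6), it also gives

$$\rho_i\le\frac1{1+\frac13s\sqrt{1-\rho_{i-1}}}+O(D^{-1/4})\le\frac1{1+L^{e_i}/C}+O(D^{-1/4}). \tag{8}$$

For $i=0$, inequality (8) follows directly from (6). For $i\le h-2$, it gives $1-\rho_i\ge L^{e_i}/C$. This completes the induction.

For $i=h-1$, inequality (8) gives $\rho_{h-1}\le CL^{-\eta/2^{h-1}}$. Pooling does not increase correlation, so $\rho_h\ln(1/\theta)\to0$. The one-dimensional Berry–Esseen theorem gives $\mu_h\to\frac12$.

Lemma 3 now shows that $\lfloor(1-\eta)(\gamma_h-\eta)(d-1)\log_2L\rfloor$ patterns can be stored with probability $1-o(1)$. Since $d\to\infty$ and $\eta$ is arbitrary, the lower bound follows. $\square$

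*Remark.* The trainable pyramid can compute the OR of all filter outputs. By [13, Theorem 10], its capacity for chosen inputs is therefore at least $\lfloor d/3\rfloor\lfloor\log_22n\rfloor$. The same holds for the architecture of Theorem 2. In both cases $c$ has order $d\ln n$, whereas $c_G$ has order $d\ln\ln n$.

### 3.3 Architectures with two filters on the same patches

In a tree, each patch is read by one node. Allowing a second reader restores the logarithm of [8].

**Theorem 4.** *Let two filters of length $d\ge2$, with trainable weights and thresholds, each be applied to the same $n$ disjoint patches. Let the output be $1$ when the first filter responds more often than the second. Then, as $n\to\infty$,*

$$c_G\ge(1-o(1))(d-1)\log_2n.$$

*Proof.* Give both filters the same unit weight vector, and give them the thresholds $0$ and $\delta>0$. The output is $F(Xw)$, where $F(g)=1$ exactly when some $g_j$ lies in $(0,\delta]$. Choose $\delta$ so that $\mathbb EF=\frac12$. Then $\delta\le C/n$.

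Put $\theta=L^2/n$. Given $g_j$, the variable $g_j'$ is Gaussian with standard deviation $\sin\theta$. The indicators of $g_j\in(0,\delta]$ and $g_j'\in(0,\delta]$ therefore have correlation at most $\delta/\sin\theta\le C/L^2$. The same bound holds for their OR. Apply Lemma 3 and let $\eta$ tend to zero. $\square$

## 4 Conclusion

For Gaussian patterns and fixed-depth trees satisfying (1), the logarithmic factor in the bound of Kröner and Moratz can be lowered to $\frac{2^h-1}{2}\log_2\ln n$ per filter weight, up to a factor $1+o(1)$. One shared filter attains this value, so the constant is optimal at every depth. With two filters on the same patches, the original order $d\ln n$ is correct even for random patterns.

Thus the capacity for random patterns depends on more than the numbers of nodes and parameters. Adding a suitably chosen pooling layer to a pyramid more than doubles its asymptotic capacity, even if that layer has no trainable weights.

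The proofs use disjoint patches and a fixed depth. Overlapping windows, and depths that grow with $n$, remain open.
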